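# A SHORT PROOF OF THE OPTIMALITY OF SATURATED AND DYE-SWAPPED FACTORIAL DESIGNS FOR CDNA MICROARRAYS

Claude

*Autonomous unpublished manuscript*

Banerjee and Mukerjee (2008) studied factorial microarray experiments under the baseline parametrization, with uncorrelated and homoscedastic log intensity ratios. Among designs with the fewest slides that keep all main and interaction effects estimable, they found designs that minimize the variance for every effect at once. They did this without dye effects, and also with unrestricted dye effects specific to each treatment combination. We prove both theorems, for any numbers of factors and levels, by one short argument that uses no matrices. Its lower bounds come from setting the parameters equal to zero or one and then counting. The same count identifies all designs that attain the bounds.

**1. Introduction.** A slide in a cDNA microarray experiment compares two cell populations, so that the experiment can be treated as a design in blocks of size two [Kerr and Churchill (2001)]. When the populations are determined by several factors, each with a control level, it is natural to measure the factorial effects from these levels. This baseline parametrization was discussed by Yang and Speed (2002), and Glonek and Solomon (2004) enumerated admissible designs under it for small factorials.

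The central theorem for general factorials is due to Banerjee and Mukerjee (2008), hereafter BM. With $v$ treatment combinations and $v-1$ slides, their Results 2 and 3 bound the variance for each effect from below and give a design that attains all the bounds. Their Results 4–6 extend this to a model with dye effects, where $2(v-1)$ slides are needed and the dye-swapped version of the same design is optimal. The proofs are in a supplement, whose tools, as BM report, include Kronecker representation and unimodularity. BM also report that the bound under dye effects takes considerably more work than the first bound. We know of no later proof. The sequel by Zhang and Mukerjee (2013) concerns the construction of efficient larger designs.

Here all five results are proved together, and the dye effects need no separate argument. The key is to avoid eliminating the dye effects as nuisance parameters. We instead draw a graph with one vertex for each expected log intensity and one edge for each slide. In either model, a design of minimum size turns out to have no cycle, and the bounds follow from that fact.

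EXAMPLE 1. A $2\times2$ factorial with dye effects has eight expected log intensities, and twice the interaction is a signed sum of all eight. A slide involves only two of them, so an unbiased estimator of this sum must use at least four slides. If the graph has no cycle, the weights in the estimator are forced to be integers. With observations of variance $\sigma^2$, the estimator then has variance at least $4\sigma^2$. This gives the bound $\sigma^2$ for the interaction itself, which is the bound of BM for six slides.

Several ingredients have a history. Graphs are a standard tool for block designs; see Tjur (1991) and, for microarrays, Bailey (2007). The connection between minimal connected designs and trees is used by Dey, Shah and Das (1995) and by Bailey and Cameron (2013, Section 9.1). Our graph under dye effects is the usual bipartite representation of a directed graph. The designs are those of BM, and the integrality of the weights is an elementary form of the unimodularity that they invoke.

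We have not seen the supplement to BM, so our comparison rests on their own description of it. Without dye effects, our counting may well overlap with theirs. What we offer is the direct derivation of estimability conditions and integrality from one substitution, and the resulting single proof for both models.

Section 2 fixes the models. Sections 3 and 4 state the results without and with dye effects, and Section 5 discusses equality and further issues. The Appendix gives complete proofs. Apart from definitions, they use only the fact that a graph with $m$ vertices and $c$ components has at least $m-c$ edges, with equality only if it has no cycle.

**2. Experimental setup.** Consider an $s_1\times\cdots\times s_n$ factorial, with each $s_j\ge2$. Its $v=\prod s_j$ treatment combinations are written $x=x_1\ldots x_n$, where $0\le x_j\le s_j-1$. Level 0 is the baseline of each factor, and we abbreviate $0\ldots0$ to $0$.

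A slide is an ordered pair $e=(x,z)$, with $x$ dyed red and $z$ dyed green. A design is a collection of $N$ slides, with repetition allowed. Slide $e$ yields a log intensity ratio $y_e$. Throughout, these ratios are uncorrelated with common variance $\sigma^2>0$.

In the absence of dye effects,

$$E(y_{(x,z)})=\tau_x-\tau_z, \tag{1}$$

where $\tau_x$ is the effect of $x$. In their presence, $x$ has expected log intensities $\beta_x^{(1)}$ in red and $\beta_x^{(2)}$ in green, and

$$E(y_{(x,z)})=\beta_x^{(1)}-\beta_z^{(2)},\qquad \tau_x=\tfrac12\{\beta_x^{(1)}+\beta_x^{(2)}\}. \tag{2}$$

This is model (10) of BM. The $\tau$s in (1) and the $\beta$s in (2) range freely over the real numbers.

**3. General factorials.**

3.1. *The baseline parametrization.* Let $u(x)$ be the number of nonzero entries of $x$. Let $Q(x)$ be the set of the $2^{u(x)}$ combinations $z$ with $z_j\in\{0,x_j\}$ for every $j$. The parameters of interest, called the $\theta$s, are

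$$\theta_x=\sum_{z\in Q(x)}(-1)^{u(x)-u(z)}\tau_z\qquad(x\ne0). \tag{3}$$

Thus $\theta_x$ belongs to an effect involving $u(x)$ factors. For instance, $\theta_{10}=\tau_{10}-\tau_{00}$ and $\theta_{11}=\tau_{11}-\tau_{10}-\tau_{01}+\tau_{00}$. We write $\hat\theta_x$ for the best linear unbiased estimator of $\theta_x$.

Observe that

$$\text{if all the }\theta\text{s vanish, then }\tau_x=\tau_0\text{ for every }x. \tag{4}$$

This follows by induction on $u(x)$. The coefficients in (3) add up to zero, so if $\tau_z=\tau_0$ for the other members $z$ of $Q(x)$, then $\theta_x=\tau_x-\tau_0$.

3.2. *Optimal saturated designs.* For $x\ne0$, let $\rho(x)$ be $x$ with its first nonzero entry changed to 0, and put

$$d_0=\{(x,\rho(x)):x\ne0\}.$$

As in Remarks 1 and 2 of BM, two variations are allowed. The word "first" may refer to any fixed ordering of the factors. Also, if $n=2$, then $\rho(x_1x_2)$ may be chosen as either $0x_2$ or $x_10$, separately for each combination with $x_1,x_2\ne0$. Below, $d_0$ is any of these designs. It has $v-1$ slides.

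RESULT 1 (BM, Results 2 and 3). *Under model* (1):

(a) *A design that keeps all the $\theta$s estimable has $N\ge v-1$.*

(b) *If such a design has $N=v-1$, then $\mathrm{Var}(\hat\theta_x)\ge\sigma^22^{u(x)-1}$ for every $x\ne0$.*

(c) *The design $d_0$ keeps all the $\theta$s estimable and attains every bound in* (b).

**4. Results under dye effects.** Let $d_0^{\rm swap}$ consist of the slides of $d_0$ together with their reversals. It has $2(v-1)$ slides.

RESULT 2 (BM, Results 4–6). *Under model* (2):

(a) *A design that keeps all the $\theta$s estimable has $N\ge2(v-1)$.*

(b) *If such a design has $N=2(v-1)$, then $\mathrm{Var}(\hat\theta_x)\ge\sigma^22^{u(x)-2}$ for every $x\ne0$.*

(c) *The design $d_0^{\rm swap}$ keeps all the $\theta$s estimable and attains every bound in* (b).

REMARK 1. The competing designs in Result 2 need not be dye-swapped, balanced for color or orthogonal to the dye effects. They may also include slides that compare a combination with itself.

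**5. Concluding remarks.**

5.1. *The case of equality.* The proof also shows which designs attain the bounds. Call $x$ odd or even according to the parity of $u(x)$. Call a design *paired* if it has $v-1$ slides and, for each $x\ne0$, the set $Q(x)$ can be partitioned into odd–even pairs, each compared on a slide of the design.

RESULT 3. (a) *Under* (1), *a design with $v-1$ slides attains all the bounds in Result* 1(b) *if and only if it is paired. Each of its slides then compares an odd combination with an even one.*

(b) *Under* (2), *a design with $2(v-1)$ slides attains all the bounds in Result* 2(b) *if and only if it is the union of two paired designs, with the odd combinations dyed red throughout the first and green throughout the second.*

REMARK 2. There are therefore optimal designs other than $d_0$ and $d_0^{\rm swap}$. For the $2\times2\times2$ factorial, the design

$$\{(100,000),(010,000),(001,000),(110,100),(011,010),(101,001),(111,000)\}$$

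is paired, although its last slide changes all three factors. For the $2\times2$ factorial under (2), the design

$$\{(01,00),(10,00),(01,11)\}\cup\{(00,01),(00,10),(11,10)\}$$

attains all the bounds without being dye-swapped.

5.2. *Further issues.* Our argument is confined to designs of minimum size. Once the graph has cycles, the weights of an unbiased estimator need not be integers. In particular, we do not address the approximate theory of BM for the $2\times2$ factorial, or their conjecture on nearly saturated designs.

## APPENDIX: PROOFS

PROOF OF RESULTS 1 AND 2. Put $r=1$ under (1), writing $\beta_x^{(1)}=\tau_x$, and put $r=2$ under (2). Both models then read

$$E(y_{(x,z)})=\beta_x^{(1)}-\beta_z^{(r)},\qquad r\tau_x=\sum_{k=1}^r\beta_x^{(k)}.$$

Form a graph whose vertices are the $rv$ parameters $\beta_x^{(k)}$, with each slide joining the parameters in its expectation. Loops and parallel edges count as cycles. Since unbiasedness is an identity in the $\beta$s, we may give them any values we choose.

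(a) Set the $\beta$s equal to 1 on one component of the graph and to 0 elsewhere. Every observation then has expectation zero, so the $\theta$s, being estimable, all vanish. By (4), $r\tau_x$ is the same for all $x$. But $r\tau_x$ counts the vertices of the component that have subscript $x$. Hence each component has at least $v$ vertices, and there are at most $r$ components. It follows that $N\ge rv-r$, with equality only if the graph has no cycle.

(b) Let $\sum_e a_ey_e$ be unbiased for $r\theta_x$, and write $u=u(x)$. Fix a slide $e$. As the graph has no cycle, deleting $e$ separates its two ends. Set the $\beta$s equal to 1 on the resulting component that contains its red end, and to 0 elsewhere. Then $y_e$ has expectation 1 and every other observation has expectation 0. So $a_e$ equals the value of $r\theta_x$ at this point, which is an integer by (3).

Again by (3), $r\theta_x$ involves $r2^u$ of the $\beta$s. Each of them must lie on a slide with $a_e\ne0$, and a slide has two ends. At least $r2^{u-1}$ of the integers $a_e$ are therefore nonzero. Applying this to $r\hat\theta_x$ gives

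$$\mathrm{Var}(\hat\theta_x)=\frac{\sigma^2}{r^2}\sum_ea_e^2\ \ge\ \frac{\sigma^22^{u-1}}{r}. \tag{5}$$

(c) Let $j$ be the position of the first nonzero entry of $x$. The $2^{u-1}$ members $z$ of $Q(x)$ with $z_j=x_j$ also have their first nonzero entry in position $j$. So $\rho$ pairs them with the other half of $Q(x)$, and

$$\theta_x=\sum_{z\in Q(x),\ z_j=x_j}(-1)^{u-u(z)}\{\tau_z-\tau_{\rho(z)}\}. \tag{6}$$

For the variation with $n=2$, (6) holds with $j$ taken as the position in which $x$ and $\rho(x)$ differ. Indeed, the only possible $z\ne x$ in the sum has a single nonzero entry, in position $j$.

The difference $\tau_z-\tau_{\rho(z)}$ is estimated without bias by $y_{(z,\rho(z))}$ if $r=1$, and by $\frac12\{y_{(z,\rho(z))}-y_{(\rho(z),z)}\}$ if $r=2$. These estimators have variance $\sigma^2/r$, and different $z$ use different slides. Hence (6) gives an unbiased estimator of $\theta_x$ with variance $\sigma^22^{u-1}/r$, which attains (5). $\square$

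PROOF OF RESULT 3. Suppose a design with $r(v-1)$ slides attains (5) for every $x\ne0$. For each $x$, exactly $r2^{u(x)-1}$ weights are then nonzero. The corresponding slides must partition the $r2^{u(x)}$ vertices involved in $r\theta_x$ into pairs. The two ends of such a slide have coefficients $a_e$ and $-a_e$ in $r\theta_x$, so by (3) the slide compares an odd combination with an even one. Moreover, every slide is used for some $x$, since otherwise deleting it would contradict Result 1(a) or 2(a). Thus all slides are odd–even.

For $r=1$, this shows that the design is paired. Conversely, in a paired design, a signed sum over the pairs in $Q(x)$ is unbiased for $\theta_x$ and attains (5). This proves (a).

For $r=2$, divide the vertices into two classes. The first contains $\beta_z^{(1)}$ for odd $z$ and $\beta_z^{(2)}$ for even $z$, and the second contains the rest. Each class has one vertex for each combination. An odd–even slide lies within the first class if its odd member is red, and within the second otherwise.

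The partition found above therefore splits into two pairings of $Q(x)$, one in each class. So the slides of either class would keep all the $\theta$s estimable under (1). By Result 1(a), each class has at least $v-1$ slides, and hence exactly $v-1$. The two classes thus give the required paired designs.

Conversely, take two paired designs colored as stated, and add their signed sums for $Q(x)$. The result is unbiased for $2\theta_x$ and has exactly $2^{u(x)}$ nonzero weights, each $\pm1$. Half of it attains (5). $\square$
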